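# Lower Bounds for Distributed Sensor Scheduling in Intrusion Detection Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many iterations and how much communication $p$ sensors, each with $d$ orientations, need to find an $\epsilon$-optimal schedule in the intrusion detection game of Bhargav, Sundaram and Ghasemi. As in their Distributed Weighted Majority (DWM) algorithm, each sensor observes only its own losses on the paths that the intruder plays. Suppose that the intruder plays some path gaining more than $\epsilon$ over the game's value whenever one exists. Then DWM needs $O(p\ln d/\epsilon^2)$ iterations, while a centralized method needs $O(pd\ln(1/\epsilon))$. For small $\epsilon$, we prove that this gap is unavoidable, even for randomized algorithms. Without communication, DWM is optimal up to a constant factor once $p\ge C\ln(1/\epsilon)$. When $p\ge\epsilon^{-2}\ln(pd)$, the same lower bound holds for the number of iterations plus the number of bits broadcast. For an intruder restricted to exact best responses, we prove the weaker bound $\tilde\Omega(p\epsilon^{-2/3})$ on this sum when $\epsilon^{-3}\le p\le e^{1/\epsilon}$.

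**Keywords:** Matrix Games, Sensor Scheduling, Distributed Algorithms, Oracle Complexity

## 1 Introduction

A network of steerable sensors must randomize its orientations to catch an intruder who plans around it. Bhargav, Sundaram and Ghasemi [1] cast this task as a zero-sum game in which a defender orients $p$ sensors and an intruder chooses a path. Although the defender has $d^p$ pure strategies, the payoff is a sum over sensors. Their DWM algorithm uses this structure to let each sensor update $d$ weights from its own losses. It reaches accuracy $\epsilon$ in $O(p\ln d/\epsilon^2)$ iterations [1, Theorem 4].

This rate is slow when $d$ is small and the accuracy is high, as in the experiments of [1], where $d=4$ and $\epsilon=10^{-3}$. A planner who sees the losses of all sensors can use cutting planes and finish in $O(pd\ln(1/\epsilon))$ iterations. No lower bound for centralized optimization can therefore explain the factor $\epsilon^{-2}$. We ask whether a better distributed algorithm can remove it.

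### 1.1 Related Work

**Sensor Scheduling Games:** The follow-up [2] runs multiplicative weights on the intruder's side and needs $O(\ln|J|/\epsilon^2)$ iterations. Each iteration broadcasts a vector indexed by the whole path set $J$. In [3], the authors give convergence guarantees for coverage games under limited communication. These results are upper bounds.

**Oracle Complexity:** The classical lower bounds for convex optimization [4, 5] and for Dantzig–Wolfe methods [6] apply to centralized algorithms. For $d=2$, the schedules form a cube, where the complexity is $\Theta(p\ln(1/\epsilon))$ [4, 5]. The regret lower bound for multiplicative weights [7] also holds for a central planner, because its benchmark is the best strategy in hindsight rather than the game's value. Closest in spirit to our work are Marsden et al. [8] and Blanchard [9], who show that limited *memory* rules out cutting-plane rates. Our sensors have unlimited memory.

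**Distributed Optimization and Learning:** In dimension $n$, Tsitsiklis and Luo [10] prove that $\Omega(n\ln(1/\epsilon))$ bits are needed. Quadratic bounds are known for linear problems at high accuracy [11, 12]. The multi-round bounds of Arjevani and Shamir [13] restrict how iterates are formed. The bounds for compressed gradients in [14] use stochastic oracles, where noise already forces the rate $\epsilon^{-2}$. Maass and Turán [15] prove that a restricted class of distributed rules learns threshold gates exponentially slowly. We allow arbitrary local rules, and every path played is a noiseless constraint on the optimal schedule.

### 1.2 Contributions

Our first two results concern an intruder that plays some $\epsilon$-profitable path whenever one exists. First, we show that iterations plus bits must total $\Omega(p\ln d/\epsilon^2)$ when $p\ge\epsilon^{-2}\ln(pd)$. For fixed $d$, we determine this total up to logarithmic factors for all large $p$ and small $\epsilon$. Second, we show that without communication, $\Omega(p\ln d/\epsilon^2)$ iterations are needed already for $p\ge C\ln(1/\epsilon)$. To our knowledge, these are the first lower bounds that match DWM in all three parameters in a regime where centralized methods are much faster. Finally, we show that a polynomial dependence on $1/\epsilon$ persists for large teams under exact best responses. This last bound does not match DWM.

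## 2 Problem Formulation

We use the game of [1]. There are $p$ sensors with $d\ge2$ orientations each, and a finite set $J$ of paths. Sensor $q$ in orientation $k$ costs $c^q_k$ and covers $V^q_{kj}$ nodes of path $j$. Path $j$ costs $r_j$. The *loss vector* $a^q_j\in\mathbb R^d$ of sensor $q$ on path $j$ has entries
$$a^q_j(k)=V^q_{kj}\ln(1-p_{detect,q})+c^q_k .$$
A mixed strategy of the defender matters only through its marginals $x=(x^1,\dots,x^p)\in X=\Delta_d^p$, which we call a *schedule*. The defender minimizes
$$A(x,j)=\sum_{q=1}^p\langle a^q_j,x^q\rangle-r_j ,$$
and the value of the game is $V^*=\min_x\max_jA(x,j)$. As in [1], we scale the game so that all payoffs lie in an interval of length one. Path $j$ *exploits* $x$ if $A(x,j)>V^*+\epsilon$. A schedule is *$\epsilon$-optimal* if no path exploits it.

**Definition 1 (Intruders).** An intruder is *opportunistic* if it plays a path that exploits the current schedule whenever one exists. Its choice may be random and may depend on the past. An intruder is *best-responding* if it plays a maximizer of $A(x,\cdot)$, breaking ties by a fixed order on $J$.

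Best-responding intruders are opportunistic. In the language of convex optimization, the two kinds correspond to separation oracles and subgradient oracles, respectively.

**Definition 2 (Distributed Algorithm).** The sensors know $p,d,\epsilon$ and share a random seed. They have unlimited memory and computing power. In each iteration $t=1,\dots,T$:

1. Each sensor $q$ chooses $x^q_t$ from the seed and its past observations.
2. The intruder sees $x_t$ and plays a path $j_t$.
3. Sensor $q$ observes $a^q_{j_t}$, the cost $r_{j_t}$, and a flag that is raised if $j_t$ exploits $x_t$.
4. A binary string, possibly empty, is broadcast to all sensors.

The algorithm uses $B$ bits if the strings have total length at most $B$. It *succeeds* if some $x_t$ is $\epsilon$-optimal. It is *correct* against a class of intruders if it succeeds with probability at least $1/2$ in every game, against every intruder in the class.

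In our upper bounds, each string is a concatenation of messages computed by single sensors. Our lower bounds hold even if it is written by a coordinator who knows the seed and all the sensors' observations. Throughout, $c,C,\epsilon_0$ denote positive absolute constants, and all proofs are in Appendix B.

**Remark 3.** DWM is a distributed algorithm with $B=0$. A final output, such as the average of the iterates, can be played as one more iteration. Our bounds therefore also apply to computing approximate equilibria. Methods that read the coverage of every path in advance, such as linear programming or the algorithm of [2], are outside the model.

The following benchmarks come from standard arguments.

**Proposition 4.** *For $\epsilon\le1/2$, the following are correct against opportunistic intruders:*

1. *DWM, with $T=\lceil p\ln d/(2\epsilon^2)\rceil$ and $B=0$;*
2. *the center of gravity method, with $T=O(pd\ln(1/\epsilon))$ and unrestricted communication;*
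3. *a rounded version of that method, with $T=O(pd\Lambda)$ and $B=O(pd^2\min\{p,\epsilon^{-2}\}\Lambda^3)$, where $\Lambda=\ln(pd/\epsilon)$.*

## 3 Lower Bound with Communication

In this section, we bound the total of iterations and bits.

**Theorem 5.** *Let $\epsilon\le\epsilon_0$ and $p\ge C\ln d$. Every distributed algorithm that is correct against opportunistic intruders satisfies*
$$T+B\ \ge\ c\,p\ln d\cdot\min\Big\{\frac1{\epsilon^2},\ \frac{p}{\ln(pd)}\Big\}.$$

The optimal schedule is the endpoint of a hidden random walk, which the intruder discloses one step at a time. Half of the sensors, the *leaders*, see paths that guide them to the walk's current position. The other half, the *followers*, see only paths that compare one follower with one leader. The intruder takes the next step only when both halves are near the current position. The followers must therefore learn the whole trajectory, which has order $p\ln d/\epsilon^2$ bits for large $p$. Each iteration tells them $O(1)$ bits on average.

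Slow disclosure along a martingale is a standard device in repeated games [16]. The guiding paths play the role of the wall function in [17].

**Remark 6.** Let $p\ge\epsilon^{-2}\ln(pd)$. To improve on DWM's iteration count by a large constant factor, an algorithm must broadcast $\Omega(p\ln d/\epsilon^2)$ bits. For fixed $d$, a polylogarithmic factor more already reduces the iterations to $\tilde O(p)$, by Proposition 4. Thus communication helps at a threshold, with no gradual tradeoff. More generally, for fixed $d$, large $p$ and small $\epsilon$, the least possible $T+B$ is $p\min\{p,\epsilon^{-2}\}$ up to powers of $\ln(p/\epsilon)$.

## 4 Lower Bound for Small Teams

Theorem 5 matches DWM only for large teams, because its proof allows the sensors to use the intruder as a communication channel. For small teams we suppress this channel. The intruder sends each sensor almost pure noise, and correlates the noise so that it cancels exactly in the payoff. The construction uses the idea of joint mixability [18].

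Fix a hidden orientation $\theta_q$ for each sensor. The *guess* of sensor $q$ is its most likely orientation under $x^q$, with ties broken by index. The sensor is *wrong* if its guess differs from $\theta_q$. We write $e_k$ for the $k$-th unit vector.

**Lemma 7.** *Let $0<\alpha\le1/32$, and let $H$ be a set of $160$ sensors of which at least $40$ are wrong. There are jointly distributed vectors $\xi^q\in[-1,1]^d$, $q\in H$, such that*
$$\sum_{q\in H}\langle\xi^q,x^q-e_{\theta_q}\rangle=2\alpha\quad\text{almost surely,}$$
*and each $\xi^q$ has density in $[1-16\alpha,1+16\alpha]$ relative to the uniform law.*

**Theorem 8.** *Let $\epsilon\le\epsilon_0$ and $p\ge C\ln(1/\epsilon)$. Every distributed algorithm with $B=0$ that is correct against opportunistic intruders satisfies*
$$T\ \ge\ c\,\frac{p\ln d}{\epsilon^2}.$$

**Remark 9.** Take $d=2$ and $p=\lceil C\ln(1/\epsilon)\rceil$. A central planner needs $O(p^2)$ iterations, while sensors that do not communicate need $e^{\Omega(p)}$. Some condition on $p$ is necessary, since a single sensor can run the center of gravity method alone.

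## 5 Lower Bound for Best-Responding Intruders

The algorithm of [1] is stated with exact best responses, which can be more informative than opportunistic play. They are still not enough to recover the centralized rate.

**Theorem 10.** *Let $\epsilon\le\epsilon_0$ and $\epsilon^{-3}\le p\le e^{1/\epsilon}$. Every distributed algorithm that is correct against best-responding intruders satisfies*
$$T\ln p+B\ \ge\ c\,\frac{p}{\epsilon^{2/3}(\ln p)^{1/3}}.$$

The proof attaches our followers to an objective of the kind introduced in [8], which combines Nemirovski's chain [19] with a hidden subspace.

**Remark 11.** Take $d=2$ and $\epsilon=p^{-1/3}$. With polylogarithmically many bits per iteration, $\tilde\Omega(p^{11/9})$ best responses are needed. A central planner needs $O(p\ln p)$.

## 6 Conclusions

Against opportunistic intruders, the iteration bound of DWM is optimal up to a constant among algorithms that do not communicate, once $p\ge C\ln(1/\epsilon)$. For large teams, it remains optimal until the number of bits is comparable to DWM's iteration count. Two questions remain open. For exact best responses, we only place the exponent of $1/\epsilon$ between $2/3$ and $2$. We also do not know whether Theorem 8 holds for a fixed team as $\epsilon\to0$.

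## Appendix A: Realizing the Hard Games on a Graph

All our hard games use homogeneous sensors and zero costs. We specify each one by a finite family of payoff functions $\sum_q\langle g^q_j,x^q\rangle$ with entries in $\eta\mathbb Z\cap[-M\eta,M\eta]$. Here $\eta>0$ and the integer $M$ depend only on $p,d,\epsilon$. A constant term in a payoff is added to every entry of $g^1_j$.

To realize such a family, join the source to the terminal by long, internally disjoint paths, one for each $j$. Let sensor $q$ in orientation $k$ cover exactly $M-g^q_j(k)/\eta$ interior nodes of path $j$, and set $p_{detect,q}=1/2$. Then
$$a^q_j=\frac{\ln2}{\eta}\,g^q_j-(M\ln2)\mathbf 1 .$$
This is the specified game up to a known scale and shift.

If the specified payoffs lie in an interval of length $D$, we normalize by $D$. A path then exploits a schedule when its specified payoff exceeds the value by more than $D\epsilon$.

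In each lower bound we draw a game at random and show that the success probability is below $1/2$. Some fixed game then has the same property.

## Appendix B: Theoretical Proofs

### B.1 Proposition 4

*Proof.* Let $x^*$ be an optimal schedule.

**Part 1.** DWM with parameter $\beta=e^{-\mu}$ is exponential weights on the $d^p$ joint strategies [1]. For losses in an interval of length one, its regret is at most $p\ln d/\mu+\mu T/8$ [7, Theorem 2.2]. With $\mu=4\epsilon$ this is at most $\epsilon T$. Since $A(x^*,j_t)\le V^*$, some iteration has $A(x_t,j_t)\le V^*+\epsilon$. The intruder is opportunistic, so that $x_t$ is $\epsilon$-optimal.

**Part 2.** Subtract from each loss vector its smallest entry, and let $a_t$ be the concatenation of the resulting vectors. Then $a_t\ge0$ and $\sum_q\|a^q_t\|_\infty\le1$. Start with $K_1=X$, play the centroid $x_t$ of $K_t$, and set
$$K_{t+1}=\{y\in K_t:\langle a_t,y-x_t\rangle\le0\}.$$
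If $j_t$ exploits $x_t$, then $\langle a_t,x_t-x^*\rangle>\epsilon$. The cut therefore preserves $x^*+\epsilon(X-x^*)$, which has relative volume $\epsilon^{p(d-1)}$. A halfspace through the centroid of a convex body keeps at most a fraction $1-1/e$ of its volume [20]. This gives the bound on $T$.

**Part 3.** Round the entries of $a_t$ independently and without bias to adjacent multiples of $h=c\epsilon^2/\Lambda$. The sensors broadcast the nonzero entries and cut with the rounded vector $\tilde a_t$.

The error $\langle\tilde a_t-a_t,x_t-x^*\rangle$ is a sum of independent centered terms bounded by $h$, with total variance at most $2h$. By Bernstein's inequality, with probability at least $3/4$, it is at most $\epsilon/2$ in absolute value in all $O(pd\Lambda)$ iterations. Since $\sum_q\|\tilde a^q_t\|_\infty\le2p$, each exploiting cut then preserves $x^*+\frac{\epsilon}{4p}(X-x^*)$. The volume argument gives $T=O(pd\Lambda)$.

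Each iteration has at most $\min\{pd,d/h\}$ nonzero entries in expectation, and each takes $O(\Lambda)$ bits. Stopping at four times the resulting bound on the expected total loses probability at most $1/4$. ∎

### B.2 Theorem 5

*Proof.* Let $m=\lfloor p/2\rfloor$ and $b=\lfloor\log_2d\rfloor$. Choose $\delta\in[6\epsilon,12\epsilon]$ so that $\gamma=100\delta$ is the reciprocal of an integer. Set
$$N=\big\lfloor c_1\min\{\epsilon^{-2},\,p/\ln(pd)\}\big\rfloor,$$
with $c_1$ small enough that
$$N\gamma^2\le\frac1{200},\qquad \exp\Big(-\frac{m}{2\cdot10^4N}\Big)\le p^{-3}.\tag{1}$$
The hypotheses give $N\ge1$. Suppose that $T+B\le c_2bNm$ for a small constant $c_2$. In particular, $T\le p^2$.

**The game.** Fix a surjection $\phi:[d]\to\{\pm1\}^b$. Sensors $1,\dots,m$ are leaders and sensors $m+1,\dots,2m$ are followers. For each level $l\in[b]$, define $u_l,z_l\in[-1,1]^m$ by
$$u_l(q)=\sum_kx^q(k)\phi_l(k),\qquad z_l(q)=\sum_kx^{m+q}(k)\phi_l(k).$$
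Every choice of these $2b$ vectors is attained by some schedule.

Draw independent uniform vectors $\sigma_{l,i}\in\{\pm1\}^m$ for $l\in[b]$ and $i\in[N]$. Let $w_{l,0}=0$ and $w_{l,i}=w_{l,i-1}+\gamma\sigma_{l,i}$, except that a coordinate is frozen once it reaches $\pm1$. Each coordinate is a martingale. Consider two kinds of path:

- *Matching paths* have payoff $\pm(u_l(q)-z_l(q))$, for all $l$ and $q$.
- *Guiding paths* have payoff $\frac1m\langle s,u_l-w_{l,i}\rangle-\delta$, for all $l$, all $0\le i\le N$ and all $s\in\{\pm1\}^m$.

A guiding path is *valid* if $\langle s,w_{l,N}-w_{l,i}\rangle\le\delta m$. The game consists of all matching paths and all valid guiding paths.

The schedule with $u_l=z_l=w_{l,N}$ for all $l$ concedes at most $0$. Against any schedule, some matching path earns at least $0$. Hence the value is $0$. Payoffs lie in $[-3,3]$, so a path with payoff above $\delta$ exploits.

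**The intruder.** The intruder holds an infinite list of independent uniform indices in $[m]$. It also holds a state $(l,i)$, which runs through $(1,0),\dots,(1,N),(2,0),\dots,(b,N)$. Given a schedule, it applies the first rule that fits:

1. If $\|u_l-w_{l,i}\|_1>2\delta m$, play the guiding path with $s=\operatorname{sign}(u_l-w_{l,i})$.
2. If at least $m/20$ indices $q$ have $|u_l(q)-z_l(q)|>\delta$, read further in the list until such an index appears. Play its matching path with positive payoff.
3. Otherwise, *pass* the current state, move to the next one, and return to Rule 1 within the same iteration.

Here $\operatorname{sign}(0)=1$. Rules 1 and 2 give payoff above $\delta$. If Rule 1 calls for an invalid path, or if the last state is passed, the intruder best-responds from then on. It is therefore opportunistic.

Consider the *ideal run*, in which validity is ignored, all flags are raised, and play stops when the last state is passed. If the algorithm succeeds, then the ideal run uses an invalid path or passes every state within $T$ iterations.

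**Three unlikely events.** In the ideal run, the state $(l,i)$ used in a given iteration is a stopping time for the sequence of steps $\sigma$. The vector $s$ is determined by the seed, the list and the steps up to that state. Given these, $\langle s,w_{l,N}-w_{l,i}\rangle$ is a sum of at most $Nm$ martingale differences bounded by $\gamma$. By Azuma's inequality and (1), an invalid path is used with probability at most $Tp^{-3}\le1/p$.

A coordinate is frozen with probability at most $\mathbb E[w_{l,N}(q)^2]\le N\gamma^2$. By (1) and Markov's inequality, more than $bm/20$ pairs $(l,q)$ are frozen with probability at most $1/10$.

Each use of Rule 2 reads at most $20$ entries in expectation. Hence more than $200T$ entries are read with probability at most $1/10$.

**The followers encode the walk.** Suppose that none of these events occurs and that every state is passed. Let $z_{l,i}$ be the value of $z_l$ when $(l,i)$ is passed.

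At that moment Rule 1 did not apply, so $|u_l(q)-w_{l,i}(q)|\le40\delta$ for all but $m/20$ indices. Rule 2 did not apply either, so
$$|z_{l,i}(q)-w_{l,i}(q)|\le41\delta<\gamma/2$$
for all but $m/10$ indices. Define $\hat\sigma_{l,i}=\operatorname{sign}(z_{l,i}-z_{l,i-1})$. Then $\hat\sigma$ differs from $\sigma$ in at most a fraction $\frac1{10}+\frac1{10}+\frac1{20}=\frac14$ of its $bNm$ entries.

**Counting.** Fix the seed and the list, which are independent of $\sigma$. Followers have zero loss vectors on guiding paths. Their observations, and hence $\hat\sigma$, are determined by the following data:

- the iterations at which the states are passed, with at most $2^{T+b(N+1)}$ possibilities;
- which iterations use Rule 2, and with which signs, with at most $4^T$ possibilities;
- which of the first $200T$ list entries are played, with at most $2^{200T}$ possibilities;
- the broadcast strings, written with separators, with at most $3^{T+B}$ possibilities.

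So $\hat\sigma$ lies in a fixed set of size at most $2^{205(T+B)+2bN}$. By Hoeffding's inequality, a fixed sign vector agrees with $\sigma$ in at least three quarters of its entries with probability at most $e^{-bNm/8}$. The success probability is therefore at most
$$\frac1p+\frac15+2^{205(T+B)+2bN}e^{-bNm/8}<\frac12,$$
provided $c_2$ is small and $C$ is large. ∎

### B.3 Lemma 7

*Proof.* For $\xi$ uniform on $[-1,1]^d$, let $Y_q=\langle\xi,x^q-e_{\theta_q}\rangle$. This variable lies in $[-2,2]$. It is either identically zero or has a symmetric log-concave density. Slicing the density into horizontal layers shows that $Y_q$ has the law of $R_qU$, where $R_q\in[0,2]$ and $U$ is an independent uniform variable on $[-1,1]$. This is Khintchine's representation.

If $q$ is wrong, then $x^q(\theta_q)\le1/2$. The coefficient of $\xi(\theta_q)$ in $Y_q$ then has absolute value at least $1/2$, so $Y_q$ has density at most $1$. Therefore
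$$\Pr(R_q\ge1/4)\ge\Pr(|Y_q|\ge1/4)\ge1/2 .$$
Split $40$ wrong sensors into pairs. Couple the variables $R_q$ so that at least one member of each pair has $R_q\ge1/4$.

Condition on all the $R_q$. Select three sensors with $R_q\ge1/4$, and assign them orthonormal vectors $n_q\in\mathbb R^3$. The sum of their vectors $R_qn_q$ has length at most $2\sqrt3<4$. The other $R_q$ are each at most $2$ and sum to at least $17/4$. Thus none of these lengths exceeds the sum of the rest, and they are the sides of a closed polygon. We can therefore choose unit vectors for the other sensors so that $\sum_{q\in H}R_qn_q=0$.

Draw $\omega$ uniformly from the unit sphere in $\mathbb R^3$, and put $U_q=\langle\omega,n_q\rangle$. By Archimedes' theorem, each $U_q$ is uniform on $[-1,1]$. Define
$$U'_q=U_q+\alpha(1-U_q^2)/R_q$$
for the three selected sensors, and $U'_q=U_q$ for the others. The three selected values $U_q^2$ sum to $1$, so $\sum_qR_qU'_q=2\alpha$.

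The map $U_q\mapsto U'_q$ is a bijection of $[-1,1]$ with derivative in $[1-8\alpha,1+8\alpha]$. Given all the $R_q$, the density of $U'_q$ relative to the uniform law thus lies in $[1-16\alpha,1+16\alpha]$. Averaging gives the same bounds for the law of $R_qU'_q$ relative to that of $Y_q$. Finally, draw $\xi^q$ from the uniform law on the cube conditioned on $Y_q=R_qU'_q$. This preserves the density bounds. ∎

### B.4 Theorem 8

*Proof.* Let $K=320$ and $\alpha=2K\epsilon$. We may assume $p=Kn$ for an integer $n$, by giving fewer than $K$ sensors zero loss vectors. Draw $\theta$ uniformly from $[d]^p$.

**The game.** Let $\eta\le\alpha/K$ be the reciprocal of an integer. Include one path for every $g=(g^1,\dots,g^p)$ such that:

- all entries lie in $\eta\mathbb Z\cap[-2,2]$;
- at most $K$ of the vectors $g^q$ are nonzero;
- $\sum_qg^q(\theta_q)\le0$.

The zero path is included, and the pure schedule $\theta$ concedes at most $0$. Hence the value is $0$. Payoffs lie in $[-2K,2K]$, so a path with payoff above $4K\epsilon=2\alpha$ exploits.

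**The intruder.** If fewer than $p/4$ sensors are wrong, the intruder best-responds. Otherwise it partitions the sensors into $n$ blocks, each made of two halves that satisfy the hypothesis of Lemma 7. It chooses one block uniformly and applies the lemma independently to its two halves. It pairs each sensor $q$ in that block with a partner $q'$ in the other half, and sets
$$g^q=\xi^q-\xi^{q'}(\theta_{q'})\mathbf 1 .$$
Outside the block it sets $g^q=0$. Then
$$\sum_qg^q(\theta_q)=0,\qquad\sum_q\langle g^q,x^q\rangle=4\alpha .$$
The intruder plays $g$ rounded down to the grid. This is a path of the game, with payoff at least $3\alpha$. So the intruder is opportunistic.

In the *ideal run*, all flags are raised and each sensor receives its unrounded $g^q$, which it rounds itself. Let $\pi$ be the law of $\xi-U\mathbf 1$, where $\xi\in[-1,1]^d$ and $U\in[-1,1]$ are independent and uniform. Let $\nu$ be the law that draws from $\pi$ with probability $1/n$ and equals $0$ otherwise. When fewer than $p/4$ sensors are wrong, the ideal run draws the $g^q$ independently from $\nu$. The algorithm can succeed only if this case occurs in the ideal run within $T$ iterations.

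**One iteration.** We claim that, given $\theta$, the seed and the past, all bounded positive functions $f_q$ satisfy
$$\mathbb E\prod_qf_q(g^q)\le e^{800\alpha^2}\prod_q\|f_q\|_{L^{2K}(\nu)}.\tag{2}$$
This is clear when the $g^q$ are drawn independently from $\nu$.

In the other case, given that its block is chosen, $g^q$ has density between $(1-16\alpha)^2$ and $(1+16\alpha)^2$ relative to $\pi$. This density has mean $1$ and is within $40\alpha$ of $1$, so its $L^2(\pi)$ norm is at most $e^{800\alpha^2}$. For a block $S$, the Hölder and Cauchy–Schwarz inequalities give
$$\mathbb E\Big[\prod_{q\in S}f_q(g^q)\,\Big|\,S\text{ chosen}\Big]\le\prod_{q\in S}\mathbb E\big[f_q(g^q)^K\mid S\text{ chosen}\big]^{1/K}\le e^{800\alpha^2}P_S,$$
where $P_S=\prod_{q\in S}\|f_q\|_{L^{2K}(\pi)}$.

Put $Q_S=\prod_{q\in S}f_q(0)$. We use the following special case of [21]:
$$\frac1n\sum_SP_S\prod_{S'\ne S}Q_{S'}\le\prod_S\Big(\frac1nP_S^2+\frac{n-1}nQ_S^2\Big)^{1/2}.\tag{3}$$
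To verify it, assume by homogeneity that every $Q_S=1$, and write $P_S=\max(P_S,1)\min(P_S,1)$. By Cauchy–Schwarz, the square of the left side is at most
$$\Big(1+\sum_{P_S\ge1}\frac{P_S^2-1}n\Big)\Big(1-\sum_{P_S<1}\frac{1-P_S^2}n\Big)\le\prod_S\Big(1+\frac{P_S^2-1}n\Big).$$
By Hölder's inequality on a two-point space, the factor for $S$ on the right of (3) is at most $\prod_{q\in S}\|f_q\|_{L^{2K}(\nu)}$. This proves (2).

**All iterations.** Fix the seed, $\theta$ and an iteration $t\le T$. Since $B=0$, the guess of sensor $q$ in iteration $t$ is a function of $g^q_1,\dots,g^q_{t-1}$ alone. Let $F_q=d^{1/(2K)}$ if this guess is $\theta_q$, and $F_q=1$ otherwise.

Let $F_{q,s}(g^q_1,\dots,g^q_s)$ be the $L^{2K}$ norm of $F_q$ over its remaining arguments, drawn independently from $\nu$. By (2),
$$\mathbb E\prod_qF_{q,s}\le e^{800\alpha^2}\,\mathbb E\prod_qF_{q,s-1}.$$
Let $\psi_q$ be the law of the guess when all its inputs are drawn independently from $\nu$. This law does not depend on $\theta$, and $F_{q,0}=(1+(d-1)\psi_q(\theta_q))^{1/(2K)}$. Iterate over $s$, average over $\theta$, and apply Jensen's inequality to obtain
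$$\mathbb E\prod_qF_q\le e^{800\alpha^2T}(2-1/d)^{p/(2K)}.$$

We have $2-1/d\le d^{0.6}$ for all integers $d\ge2$. If fewer than $p/4$ sensors are wrong, then $\prod_qF_q\ge d^{0.75p/(2K)}$. By Markov's inequality and a union bound over $t$, the success probability is at most
$$T\exp\Big(800\alpha^2T-\frac{p\ln d}{5000}\Big).$$
For $T\le cp\ln d/\epsilon^2$ with $c$ small, this is at most $\epsilon^{-2}(p\ln d)\,e^{-p\ln d/10^4}$. That is below $1/2$ when $p\ge C\ln(1/\epsilon)$. ∎

### B.5 Theorem 10

*Proof.* Let $m=2\lfloor p/4\rfloor$. Take $m$ leaders and $m$ followers, and define $u,z\in[-1,1]^m$ as in B.2, with a single level. Write $\bar u=u/\sqrt m$ and $\bar z=z/\sqrt m$; both have Euclidean norm at most $1$. For a small constant $c_1$, set
$$\rho=24\epsilon,\qquad\gamma=400\rho,\qquad N=\big\lfloor c_1(\epsilon^2\ln p)^{-1/3}\big\rfloor,\qquad\lambda=\frac{\rho}{4N\gamma}.$$
The hypotheses give $2\le N\le p^{2/9}$. Suppose that $T\ln p+B\le c_2mN$ for a small constant $c_2$. In particular, $T\le p^2$.

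**The game.** Let $G$ be an $(m/2)\times m$ standard Gaussian matrix, and let $W=\ker G$. Given $G$, draw independent uniform unit vectors $v_1,\dots,v_N\in W$. There are three kinds of path:

- *Matching paths* have payoff $\pm(u(q)-z(q))-\rho$, for $q\in[m]$.
- *Wall paths* have payoff $\langle w,\bar u\rangle-\rho$, for $w$ in a finite $\frac12$-net of the unit sphere of $W^\perp$. The net depends only on $G$.
- *Chain path $i$* has payoff $\lambda(\langle v_i,\bar u\rangle-i\gamma)$, for $i\in[N]$.

Round each path separately to a fine grid, changing payoffs by at most $\tau=\lambda\gamma/16$. All payoffs lie in $[-3,3]$. The intruder best-responds in the rounded game, breaking ties in the order listed.

For $0\le i\le N$, let *run $i$* be the run with all flags raised and with chain paths $i+1,\dots,N$ deleted. Given $G$, it is independent of $v_{i+1},\dots,v_N$. If the algorithm succeeds, run $N$ contains an $\epsilon$-optimal schedule.

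**A likely event.** With probability at least $0.9$, all of the following hold.

(a) For all $0\le i<j\le N$, and any at most $N$ of the $2T$ vectors $\bar u_t,\bar z_t$ of run $i$, the projection of $v_j$ onto their span has norm at most $\gamma/8$.

(b) $|\langle v_i,v_j\rangle|\le1/(2N)$ for $i\ne j$, and $\|\sum_iv_i\|_\infty\le3\sqrt{2N\ln m/m}$.

(c) $\|G\|\le3\sqrt m$.

We use the fact that a $1$-Lipschitz function on the unit sphere of $\mathbb R^k$ deviates from its mean by more than $s$ with probability at most $2e^{-cks^2}$ [22]. In (a), each projection has mean norm at most $\sqrt{2N/m}\le\gamma/16$. The total failure probability is at most $2N^2(2T+1)^Ne^{-cm\gamma^2}$. This is small because $m\gamma^2\ge p^{1/3}$ and $N\le p^{2/9}$.

The same inequality gives the first part of (b), which implies $\|\sum_iv_i\|_2\le\sqrt{2N}$. The second part follows because the direction of $\sum_iv_i$ is uniform in $\mathbb R^m$. Item (c) is the standard Gaussian operator norm bound [22]. Assume (a)–(c) from now on.

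**Success requires the whole chain.** Consider $\bar u=\bar z=-8N\gamma\sum_iv_i$. By (b) and the choice of $c_1$, this point has $\|u\|_\infty\le1$. It lies in $W$ and satisfies $\langle v_i,\bar u\rangle\le-4N\gamma$ for all $i$. Hence the value is at most $-\rho+\tau$.

By (a), chain path $N$ earns at least $-\rho/2-\tau$ against every schedule of run $N-1$. The difference exceeds $\rho/4=6\epsilon$, so none of these schedules is $\epsilon$-optimal. Success therefore requires chain path $N$ to be played in run $N$.

**The followers must find many directions near $W$.** Suppose that this happens. For $0\le i<N$, let $t_i$ be the first iteration of run $N$ in which a chain path of index above $i$ is played. Runs $i$ and $N$ have the same schedules up to and including iteration $t_i$.

By (a), at $t_i$ the unrounded payoff of chain path $i+1$ exceeds that of every later chain path by at least $3\lambda\gamma/4>2\tau$. So path $i+1$ is the one played, and $t_0<t_1<\dots<t_{N-1}$. Since it is a best response, every unrounded payoff at $t_i$ is at most
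$$\lambda\big(\gamma/8-(i+1)\gamma\big)+2\tau=-\lambda(i+3/4)\gamma<0 .$$
Apply this to the three kinds of path. For $i\ge1$, the schedule at $t_i$ satisfies
$$\|u-z\|_\infty\le\rho,\qquad\operatorname{dist}(\bar u,W)\le2\rho,\qquad\langle v_i,\bar u\rangle\le-3\gamma/4 .$$

Put $y_i=\bar z_{t_i}$. Then $\operatorname{dist}(y_i,W)\le3\rho$ and $\langle v_i,y_i\rangle\le-\gamma/2$. The vectors $y_1,\dots,y_{i-1}$ occur in run $i-1$, so by (a) the projection of $v_i$ onto their span has norm at most $\gamma/8$. Together with (c), this gives, for $1\le i<N$,
$$\operatorname{dist}\big(y_i,\operatorname{span}(y_1,\dots,y_{i-1})\big)\ge\gamma/4,\qquad\|Gy_i\|\le9\rho\sqrt m.\tag{4}$$

**Counting.** Fix the seed. In each iteration the followers jointly see one of $2m$ matching paths or zero loss vectors. These observations, the broadcast strings and the times $t_i$ determine $(y_1,\dots,y_{N-1})$. So this sequence lies in a set of size at most $(2m+1)^T3^{T+B}2^T$ that does not depend on $G$.

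Take a fixed sequence satisfying the first condition in (4). Given $Gy_1,\dots,Gy_{i-1}$, the vector $Gy_i$ is Gaussian in $\mathbb R^{m/2}$ with covariance at least $(\gamma/4)^2I$. A ball of radius $R$ in $\mathbb R^k$ has volume at most $(2\pi eR^2/k)^{k/2}$. The second condition in (4) therefore has conditional probability at most
$$\big(2592\,e\,\rho^2/\gamma^2\big)^{m/4}\le2^{-m}.$$
Hence the success probability is at most
$$0.1+(2m+1)^T\,3^{T+B}\,2^T\,2^{-m(N-1)},$$
which is below $1/2$ for small $c_2$. ∎
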